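# Randomness Helps Gradient-Only Algorithms Find Stationary Points Exactly up to Dimension Five

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent finds an $\varepsilon$-stationary point of a non-convex function with Lipschitz gradient in $O(\varepsilon^{-2})$ queries. No deterministic algorithm that sees only gradients does better, in any dimension. Randomized gradient-only algorithms were known to be polynomially faster in dimensions one and two, and known not to be from dimension six on. We close this gap. For every $d\le5$, we give a randomized algorithm that makes $O(\varepsilon^{-2+\delta})$ gradient queries and never sees a function value, where $\delta>0$ is a very small absolute constant. Hence randomness lowers the gradient-only query exponent if and only if $d\le5$, and the critical dimension is six with or without function values.

## 1 Introduction

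Gradient descent needs neither function values nor random bits. On a function with Lipschitz gradient and bounded initial gap, it reaches a point with $\|\nabla f\|<\varepsilon$ in $O(\varepsilon^{-2})$ steps. No algorithm improves this rate when the dimension may grow with $1/\varepsilon$ [CDHS20]. In low dimension, function values allow much faster methods [BM20, HZ23].

If only gradients are available, any improvement must come from randomness. Chewi, Bubeck and Salim [CBS23] showed that on the line, deterministic algorithms need $\Theta(\varepsilon^{-2})$ queries and randomized ones need $\Theta(\varepsilon^{-1})$. They conjectured that the advantage disappears in the plane. Zhou, Sugiyama and Suzuki [ZSS26] refuted this with a planar algorithm that makes $\widetilde O(\varepsilon^{-4/3})$ queries.

Zhou and Suzuki [ZS26] extended the one-dimensional separation to all Hölder classes and asked at which dimension randomness stops helping. Zhou, Liu and Suzuki [ZLS26] proved that gradient descent is optimal for $d\ge7$ and posed the remaining gradient-only cases as an open problem. Ou, Paudice and Wang [OPW26] extended the lower bound to $d=6$, up to logarithmic factors. They also beat gradient descent for $3\le d\le5$, but their algorithms use function values. The following question remained:

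> *In which dimensions can randomness alone beat gradient descent?*

**Our results.** We answer this question for Lipschitz gradients (see Table 1).

**Table 1.** Query complexity on $\mathbb R^d$, with Lipschitz constant and initial gap equal to one.

| Oracle | Algorithm | Dimension | Complexity |
|---|---|---|---|
| $\nabla f$ | deterministic | $d\ge1$ | $\Theta(\varepsilon^{-2})$ [CBS23] |
| $\nabla f$ | randomized | $d=1$ | $\Theta(\varepsilon^{-1})$ [CBS23] |
| $\nabla f$ | randomized | $d=2$ | $\widetilde O(\varepsilon^{-4/3})$ [ZSS26] |
| $\nabla f$ | randomized | $d\le5$ | $O(\varepsilon^{-2+\delta})$ **(Theorem 3.1)** |
| $f,\nabla f$ | deterministic | $d=1$ | $\Theta(\log(1/\varepsilon))$ [CBS23] |
| $f,\nabla f$ | deterministic | $d\ge4$ | $\widetilde\Omega(\varepsilon^{-2})$ [OPW26] |
| $f,\nabla f$ | randomized | $d=5$ | $\widetilde O(\varepsilon^{-1.893})$ [OPW26] |
| $f,\nabla f$ | randomized | $d\ge6$ | $\widetilde\Omega(\varepsilon^{-2})$ [OPW26] |

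1. **The critical dimension is six.** Randomized gradient-only algorithms beat gradient descent by a polynomial factor exactly when $d\le5$. We prove the upper bound. The lower bound is that of [OPW26].

2. **Function values do not move the threshold.** [ZLS26] asked whether function values can increase the critical dimension. For Lipschitz gradients, with optimality understood up to logarithmic factors, they cannot.

3. **Randomness can be worth more than function values.** On the line, a deterministic algorithm with function values is exponentially faster than every randomized gradient-only algorithm. In dimensions four and five the order is reversed, by a polynomial factor.

**Approach and earlier ideas.** Comparing two values at distance $r$ to accuracy $r$ takes about $r^{2/3}$ gradient queries. The five-dimensional algorithm of [OPW26] saves a factor of about $r^{0.054}$ on a decrease of $r$, so simulating its queries one at a time is too expensive.

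We instead add two kinds of rarely used moves to gradient descent. One leaves a cube quickly if the current sublevel set is thin there. The other looks for a low point by a tournament among subcubes. If both fail at all scales, the tournament costs solve a constrained last-passage recursion. We show that this recursion has no solution over a long range of scales.

Several ingredients come from earlier work.

- Randomized line integration was brought to this problem in [ZSS26].
- Sampling before descending goes back to Aldous [Ald83].
- From [OPW26] we take the sequence "sample, descend briefly, explore the low component" and the rounding bound in Lemma 2.4. Their low-dimensional algorithms also track how iterates cluster and keep random subsets of boxes across scales.
- Lemma 4.2 is an elementary variant of Lyons's bound for percolation on trees [Lyo92].
- The tournament is modeled on successive halving [KKS13].

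## 2 Preliminaries

**Function class and stationarity.** Let $\mathcal F_d(L,\Delta)$ consist of the functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. A point is $\varepsilon$-stationary if $\|\nabla f(x)\|<\varepsilon$.

**Query complexity.** A gradient-only algorithm adaptively queries exact values of $\nabla f$ and outputs a point. Let $\mathcal C^{(d)}_{\rm rand}(\varepsilon;L,\Delta)$ be the least $N$ such that some randomized gradient-only algorithm makes at most $N$ queries on every run and, for each $f\in\mathcal F_d(L,\Delta)$, outputs an $\varepsilon$-stationary point with probability at least $1/2$.

We use the following result only for Corollary 3.2 and the comparisons above.

**Theorem 2.1 ([OPW26, Theorem 4]).** *Fix $d\ge6$. Suppose a randomized algorithm with access to $f$ and $\nabla f$ finds a point with $\|\nabla f\|\le\varepsilon$ with probability at least $2/3$ on every $f\in\mathcal F_d(1,1)$. Then it makes $\widetilde\Omega(\varepsilon^{-2})$ queries in expectation on some input. For deterministic algorithms, the same bound holds for every fixed $d\ge4$.*

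**Lemma 2.2 (Normalization).** *For $d\le5$ and $n:=4L\Delta/\varepsilon^2$, we have $\mathcal C^{(d)}_{\rm rand}(\varepsilon;L,\Delta)\le\mathcal C^{(5)}_{\rm rand}(2;1,n)$.*

From now on $f\in\mathcal F_5(1,n)$, and we seek a point with $\|\nabla f\|<2$.

**Scales.** Let $M$ be a large absolute constant, fixed in Lemma 6.1. Let $K$ be the largest power of four with $K^{6M}\le n$. We assume that $n$ is large in terms of $M$. We write $a\lesssim b$ if $a\le b(\log n)^{\kappa}$ for some $\kappa$ depending only on $M$.

For $0\le i\le M$, partition $\mathbb R^5$ by the grid $K^i\mathbb Z^5$, and let $Q_i(x)$ be the *scale-$i$ cube* containing $x$. For a cube $Q$, let $\widehat Q$ be the closed concentric cube with twice the side.

**Lemma 2.3 (Comparison).** *For $u,v\in\mathbb R^5$ and $h>0$, one can estimate $f(v)-f(u)$ to within $h$, with failure probability at most $2n^{-2}$, using $\lesssim1+(\|v-u\|^2/h)^{2/3}$ gradient queries.*

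In the analysis, we replace each estimate by the nearest number within its tolerance. Comparisons then never fail. We account for this replacement in Appendix B.

**Cells.** Fix a closed cube $Q$ of side $r\le2K^M$ and a resolution $c\in[1,r]$, both powers of two. A *dyadic cube* is a closed cube $P$ of side $\ell(P)\ge c$ obtained from $Q$ by repeated bisection. A *cell* is a dyadic cube of side $c$. We identify a family of cells with its union.

Below, $F$ is either $f$ or $f+\frac12\sqrt{1+\|\cdot-x\|^2}$ for a known point $x$. In both cases $\nabla F$ is $\frac32$-Lipschitz. To *evaluate* a cell is to estimate $F$ to within $c^2$ at each of its vertices, relative to a reference point in $Q$. The vertex with the least estimate is the cell's *best vertex*. Our routines use only differences of these estimates.

**Lemma 2.4 (Evaluation).**

1. *Evaluating an adaptively chosen family of cells costs $\lesssim\sum_P(\ell(P)/c)^{4/3}$ queries. The sum runs over the dyadic cubes that contain an evaluated cell.*
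2. *If a cell meets $\{F\le\tau\}$, its best vertex has estimated value at most $\tau+2c^2$.*

**Content.** Set $\alpha:=5-\frac43=\frac{11}3$. The *content* $\mathcal H(A)$ of a family $A$ of cells is the least value of $\sum\ell(P)^\alpha$ over covers of $A$ by dyadic cubes. Content is monotone and subadditive. The content of the cells meeting a given set can only grow when $c$ increases.

The three lemmas are proved in Appendix A.

## 3 Upper Bound for Randomized Gradient-Only Algorithms

**Theorem 3.1 (Gradient-only upper bound).** *There are absolute constants $C_0,\delta>0$ such that, for all $d\le5$ and $0<\varepsilon\le\sqrt{L\Delta}$,*
$$\mathcal C^{(d)}_{\rm rand}(\varepsilon;L,\Delta)\le C_0\bigl(\sqrt{L\Delta}/\varepsilon\bigr)^{2-\delta}.$$

**Corollary 3.2 (Critical dimension).** *For fixed $d$, the bound $\mathcal C^{(d)}_{\rm rand}(\varepsilon;1,1)=O(\varepsilon^{-\gamma})$ holds for some $\gamma<2$ if and only if $d\le5$.*

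**Moves.** Define the *surplus*
$$\sigma(x,z):=f(x)-f(z)-\tfrac14\|x-z\|.$$
By the triangle inequality, $\sigma(x,z)\ge\sigma(x,y)+\sigma(y,z)$.

A *move* is a randomized routine that starts at $x$ and proposes a point $z$. It has a *target* $g>0$ and a *price* $B\ge1$. We estimate $\sigma(x,z)$ to within $g/2$ and accept $z$ if the estimate is at least $g/2$. Thus accepted proposals have nonnegative surplus, and proposals with surplus at least $g$ are accepted. For every $f$ and $x$, the expected cost of the move, including this test, must be $\lesssim B$.

Sections 4 and 5 define a list $\mathcal M$ of moves with $|\mathcal M|\lesssim1$.

**Algorithm 1 (DescentWithMoves).** Start at $x=0$ and repeat the following steps.

1. Choose a move uniformly from $\mathcal M$. With probability $1/B$, run it from $x$. Let $z$ be its proposal if it was run and accepted, and let $z=x$ otherwise.
2. With probability $K^{-5M}$, query all points of $x+\frac12\mathbb Z^5$ within sup-distance $2K^M$ of $x$. If one has gradient norm below $2$, return it.
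3. If $\|\nabla f(z)\|<2$, return $z$. Otherwise set $x\leftarrow z-\nabla f(z)/\|\nabla f(z)\|$.

The *iterates* $x_1,x_2,\dots$ are the successive values of $x$. Step 3 lowers $f$ by at least $3/2$, so
$$\sigma(x_t,x_{t'})\ge t'-t\quad(t\le t'),\qquad\sum_t\|x_{t+1}-x_t\|\le4n.\tag{1}$$

We classify points as follows.

- A point $x$ is *safe* if $\|\nabla f\|\ge1$ within sup-distance $2K^M$ of $x$.
- It is *easy* if some move from $x$ satisfies $g\,\mathbb P(\sigma(x,z)\ge g)\ge KB$.
- It is *hard* if it is safe and not easy.

**Proposition 3.3 (Few hard iterates).** *Every run has at most $n/K$ hard iterates.*

The proposition is immediate from Lemmas 5.1 and 6.1.

*Proof sketch of Theorem 3.1.* An iteration costs $\lesssim1$ queries in expectation. Step 2 limits the number of unsafe iterates. An easy iterate yields expected decrease $\gtrsim K$, and hard iterates are few. The total cost is therefore $\lesssim n/K$. Appendix B gives the details.

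## 4 Escaping from Thin Sublevel Sets

The first move is built from two subroutines. Each works in a cube $Q$ of side $r$ at resolution $c$. Each takes a family $A$ of cells and a number $H\ge c^\alpha$. Write $\rho:=r/c$.

### 4.1 Flooding and Sampling

**Flood$(A,H,z)$.** The starting point $z\in A$ serves as the reference point. An evaluated cell is *low* if its best vertex has estimated value at most $F(z)+2c^2$.

The routine marks cells. A dyadic cube $P$ is *full* if it contains at least $(\ell(P)/c)^\alpha$ marked cells. Let $U$ be the union of the full cubes. Mark a cell of $A$ containing $z$, and then repeat:

1. Evaluate every unevaluated cell of $A$ that meets the boundary of a full cube.
2. If some low cell is not contained in $U$, mark one such cell. Otherwise stop.

The routine aborts rather than mark more than $E:=2H/c^\alpha$ cells.

**Lemma 4.1 (Flooding).**

1. **Cost.** *Flood makes $\lesssim\rho^{4/3}+E^{12/11}+E^{11/12}\rho^{5/12}$ queries.*
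2. **Completion.** *It does not abort if the cells of $A$ meeting $\{F\le F(z)+3c^2\}$ have content at most $H$.*
3. **Trapping.** *Suppose it does not abort. Then $U$ is a union of non-overlapping dyadic cubes with $\sum\ell(P)^\alpha\le2H$. Every connected subset of $A\cap\{F\le F(z)\}$ that meets $U$ lies in $U$. If such a set meets $\partial Q$, so does some low cell.*

**Sample$(A,H)$.** Let $A|_P$ denote the cells of $A$ inside $P$, and put
$$p(P):=\min\{1,\mathcal H(A|_P)/H\}.$$
Keep $Q$ with probability $p(Q)$. Keep each child $P'$ of a kept cube $P$ independently with probability $p(P')/p(P)$. Evaluate the kept cells and return the vertex with the least estimate, if there is one.

**Lemma 4.2 (Sampling).**

1. **Cost.** *If $A$ is a union of non-overlapping dyadic cubes with $\sum\ell(P)^\alpha\le H'$, the expected cost is*
$$\lesssim(H'/H)^{11/15}\rho^{4/3}+(H')^{15/11}H^{-1}c^{-4/3}.$$
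2. **Hitting.** *If a subfamily of $A$ has content at least $H$, then one of its cells is kept with probability at least $1/(1+\log_2\rho)$.*

### 4.2 The Escape Move

Fix $200\le i\le M$. Put $Q:=\widehat Q_i(x)$ and $r:=2K^i$. Let $c_i$ and $c'$ be the largest powers of two that are at most $K^{3i/5}$ and $r^{0.495}$, respectively. We call $x$ *thin at scale $i$* if, at resolution $c_i$, the cells of $Q$ meeting $\{f\le f(x)+3c_i^2\}$ have content at most $r^{3.1}$.

**Algorithm 2 (Escape$_i$).** Let $F:=f+\frac12\sqrt{1+\|\cdot-x\|^2}$.

1. Run Flood$(Q,r^{3.1},x)$ at resolution $c_i$, obtaining $U$.
2. Run Sample$(U,r^{2.665})$ at resolution $c'$ with reference point $x$. If it returns a vertex with estimated value at most $F(x)-c'^2$, call that vertex $z_0$. Otherwise let $z_0=x$.
3. From $z_0$, take $84c'^2$ steps of length $1/3$ in the direction $-\nabla F$. If this polygon meets $\partial Q$, propose the first point where it does. Otherwise call its endpoint $z_1$.
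4. Run Flood$(U,r^{2.665},z_1)$ at resolution $c'$. Propose the best vertex of a low cell that meets $\partial Q$.

The move proposes $x$ itself if a flood aborts, if step 3 encounters $\|\nabla F\|<1/2$, or if step 4 finds no such cell. Its target is $r/21$ and its price is $r^{0.993}$.

**Lemma 4.3 (Escape).** *The expected cost of Escape$_i$ is $\lesssim r^{0.993}$. If $x$ is safe and thin at scale $i$, the proposal has surplus at least $r/21$ with probability $\gtrsim1$. In particular, a hard point is not thin at any scale $200\le i\le M$.*

*Proof sketch.* The coarse flood encloses all descent from $x$ in a region of small content. Sampling in that region, followed by a short descent, reaches a level whose sublevel set is small enough for the fine flood. The penalty in $F$ turns arrival at $\partial Q$ into a decrease of $f$. All proofs for this section are in Appendix C.

## 5 Searching a Cube by Tournaments

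### 5.1 The Search Routines

A *site* is a pair of integers $(i,l)$ with $1\le i\le M$ and $0\le l<2i$. We call $i$ its *column* and $l$ its *level*. The site stands for searching a cube of side $K^i$ to accuracy about $K^l$.

A *profile* assigns to each site a weight $w(i,l)\in[0,6]$ such that $K^{w(i,l)}$ is a power of two. There are $\lesssim1$ profiles.

Fix a profile and put $\phi(i,l):=\frac23(2i-l)$. A comparison at distance $O(K^i)$ and accuracy $K^l$ costs $\lesssim K^{\phi(i,l)}$. Set $V=C=0$ off the sites. On the sites, define
$$V(i,l):=w(i,l)+\max\{V(i,l+1),\,C(i-1,l),\,\phi(i,l)\},\tag{2}$$
$$C(i,l):=\begin{cases}\min\{V(i,l),\,1.9\,i-\frac23l\},&i\ge200\text{ and }l\ge\frac65i,\\ V(i,l),&\text{otherwise.}\end{cases}\tag{3}$$

For $0\le i\le M$ and $l\ge0$, the routine Search$_{i,l}(Q)$ takes a scale-$i$ cube and returns a point of $\widehat Q$. There are three cases.

**(a) One cell.** If $l\ge2i$, evaluate $f$ on $Q$ as a single cell and return its best vertex.

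**(b) Direct sampling.** If $C(i,l)<V(i,l)$, run Sample$(\widehat Q,(2K^i)^{3.1})$ for $f$ at resolution $K^{l/2}$. Return its output, or the center of $Q$ if there is none.

**(c) Tournament.** Otherwise, draw $K^{w(i,l)+\dots+w(i,2i-1)}$ independent uniform scale-$(i-1)$ subcubes of $Q$, called candidates.

To *test* a candidate at level $m$, run Search$_{i-1,m}$ on it with fresh randomness and call the result $z_m$. Then estimate $f(z_m)$ to within $K^m$, relative to the center of $Q$, and call the estimate $v_m$. After the tests at levels $2i-1,\dots,m$, the candidate's *score* is
$$\max_{m\le m'<2i}\bigl(v_{m'}-(2i+5)K^{m'}\bigr).$$

For $m=2i-1,\dots,l$, retain the $16M\,K^{w(i,l)+\dots+w(i,m)}$ remaining candidates of lowest score, or all of them if there are fewer, and test them at level $m$. No candidate is discarded before the first test. Return the point $z_l$ of the candidate with the lowest final score.

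By induction on $i$, Search$_{i,l}$ has expected cost $\lesssim K^{C(i,l)}$. In case (b), this is Lemma 4.2 with $H'=(2K^i)^\alpha$. In case (c), the cost is
$$\lesssim\sum_{m=l}^{2i-1}K^{w(i,l)+\dots+w(i,m)}\bigl(K^{C(i-1,m)}+K^{\phi(i,m)}\bigr)\lesssim K^{V(i,l)}.$$

**The jump moves.** Take a profile and integers $200\le i\le M-4$, $0\le l\le7M$ and $i<k\le7M$. The corresponding move chooses a uniform scale-$i$ subcube of $Q_{i+4}(x)$ and proposes the output of Search$_{i,l}$ on it. Its target and price are
$$g=K^k,\qquad B=K^{C(i,l)}+K^{2(i+7)/3}.$$
The second term pays for the acceptance test. The list $\mathcal M$ consists of all escape moves and all jump moves.

### 5.2 Properties of a Slow Run

**Lemma 5.1 (Profile of a slow run).** *Suppose some run has more than $n/K$ hard iterates. Then there are a profile and reals $0\le s_0\le\dots\le s_M$ with the following properties, where $G_i:=5i-s_i$ and $l_i:=\lfloor s_i\rfloor-2$.*

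1. **Speed.** *$s_i\ge i-2$ for all $i$.*
2. **Budget.** *For $0\le u\le i\le M$, the total weight of columns $u+1,\dots,i$ is at most $G_i-G_u+1$.*
3. **Hardness.** *$C(i,l_i)\ge s_i-24$ for $200\le i\le M-4$.*

*Proof sketch.* A typical hard iterate shares its scale-$i$ cube with about $K^{s_i}$ hard iterates. The weights record how sharply each test thins out the candidates. Subcubes containing later typical iterates pass every test with probability $\gtrsim1$, which bounds the weight of each column. If a search were cheap, a jump could reach the level of a much later iterate, and its starting point would be easy. The full proof is in Appendix D.

## 6 No Run Is Slow at All Scales

**Lemma 6.1 (Infeasibility).** *If $M$ is a sufficiently large absolute constant, then no profile and sequence $(s_i)$ satisfy the conclusions of Lemma 5.1.*

*Proof sketch.* Trace the maximum in (2) backward from each site $(i,l_i)$. This gives paths in a forest. By hardness, each path carries a large weight, apart from the comparison cost at its root. One root can serve only a bounded ratio of scales, so the root must keep changing. Paths with different roots are disjoint and draw on a common budget. The cap in (3) forces each change of root to use more budget than the new scales supply. The full proof is in Appendix E.

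## 7 Conclusion

For Lipschitz gradients, randomness alone beats gradient descent polynomially in dimensions one through five and in no higher dimension.

Our argument locates the threshold but does not determine the optimal exponents below it. The constant $\delta$ is extremely small and has not been optimized, and the algorithm is not meant to be practical. We also do not treat the other Hölder classes of [ZS26]. Both the price of a comparison and the size of a cell depend on the smoothness, so the threshold for those classes may differ.

## A Proofs in Section 2

**Proof of Lemma 2.2.** Replace $f$ by $x\mapsto(4L/\varepsilon^2)f(\varepsilon x/(2L))$ and add $5-d$ unused coordinates. The new gradient is $1$-Lipschitz, the new gap is at most $n$, and gradient norms are multiplied by $2/\varepsilon$. ∎

**Proof of Lemma 2.3.** Assume $u\ne v$. For $k=1,\dots,m$, choose independent points $t_k$, uniform in $[\frac{k-1}m,\frac km]$. The sum
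$$\frac1m\sum_{k=1}^m\langle\nabla f(u+t_k(v-u)),\,v-u\rangle$$
has mean $f(v)-f(u)$. Each term, including the factor $1/m$, ranges over an interval of length at most $\|v-u\|^2/m^2$. By Hoeffding's inequality, the error exceeds $h$ with probability at most $2\exp(-2h^2m^3/\|v-u\|^4)$. Take $m=\lceil(\|v-u\|^4h^{-2}\log n)^{1/3}\rceil$. ∎

**Proof of Lemma 2.4.** Join the reference point to a vertex through the centers of the nested dyadic cubes containing its cell. Compare along each link to accuracy $c^2/(2+\log_2(r/c))$, and reuse comparisons already made. The link into the center of $P$ costs $\lesssim(\ell(P)/c)^{4/3}$. The links to the vertices of a cell cost $\lesssim1$. This proves part 1.

For part 2, take a point $z$ of the cell with $F(z)\le\tau$. Round its coordinates independently to obtain a random vertex $v$ with mean $z$. Then
$$\mathbb EF(v)\le F(z)+\tfrac34\mathbb E\|v-z\|^2\le\tau+\tfrac{15}{16}c^2.$$
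So some vertex has true value at most $\tau+c^2$, and estimated value at most $\tau+2c^2$. ∎

## B Proofs in Section 3

**Proof of Theorem 3.1.** For bounded $n$, use gradient descent. Otherwise we count the three kinds of iterates.

Every point of the cube scanned in step 2 is within $\sqrt5/4<1$ of a scanned grid point. Hence at an unsafe iterate, the algorithm stops with conditional probability at least $K^{-5M}$. The expected number of unsafe iterates is at most $K^{5M}\le n/K$.

At an easy iterate, step 1 lowers $f$ by at least $K/|\mathcal M|$ in conditional expectation. The total decrease is at most $n$, so the expected number of easy iterates is at most $n|\mathcal M|/K$.

By Proposition 3.3, at most $n/K$ iterates are hard.

Each iteration has conditional expected cost $\lesssim1$. The expected total cost is therefore at most some $N\lesssim n/K$. Stop after $4N<n$ queries. By Markov's inequality, this loses probability at most $1/4$. The actual comparisons all agree with their corrected versions except with probability $2/n$. So the algorithm succeeds with probability at least $1/2$.

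Finally, $K>n^{1/(6M)}/4$, so $4N=O(n^{1-1/(8M)})$. Lemma 2.2 gives the theorem with $\delta=1/(4M)$. ∎

**Proof of Corollary 3.2.** For $d\le5$, apply Theorem 3.1. For $d\ge6$, run a given algorithm twice and query both outputs. This raises the success probability to at least $3/4$, so Theorem 2.1 applies. ∎

## C Proofs in Section 4

### C.1 Proof of Lemma 4.1

Write $\lambda_P:=\ell(P)/c$.

**Completion.** No cell is marked inside a cube that is already full. Hence each dyadic cube $P$ contains at most $\lceil\lambda_P^\alpha\rceil\le2\lambda_P^\alpha$ marked cells. Every marked cell belongs to $A$ and meets $\{F\le F(z)+3c^2\}$. Summing over an optimal cover of those cells shows that, even without the abort rule, at most $2H/c^\alpha$ cells are marked.

**Trapping.** Any non-overlapping family of full cubes satisfies
$$\sum\lambda_P^\alpha\le E.\tag{4}$$
Applying this to the maximal full cubes proves the first claim.

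Let $Z\subseteq A\cap\{F\le F(z)\}$ be connected and meet $U$. Consider a cell of $A$ that meets both $Z$ and $U$. If it were not contained in $U$, it would meet the boundary of a full cube. It would then have been evaluated, and it would be low by Lemma 2.4. This contradicts termination, so the cell lies in $U$.

The cells of $A$ meeting $Z$ form a finite closed cover of a connected set, so their intersection graph is connected. One of them meets $U$. By the previous paragraph, all of them lie in $U$.

Finally, a point of $Z\cap\partial Q$ lies on the boundary of a full cube. A cell of $A$ containing that point was therefore evaluated and is low.

**Cost.** Measure lengths in the sup norm, in units of $c$. Applying (4) to each of the $\lesssim1$ sizes gives
$$\sum_{P\text{ full}}\lambda_P\lesssim E,\qquad\sum_{P\text{ full}}\lambda_P^4\lesssim E^{12/11}.$$

Fix a dyadic size $\lambda$. Let $N_\lambda$ count the dyadic cubes of that size which contain an evaluated cell. Each of them meets the boundary of a full cube. Call a full cube *large* if $\lambda_P\ge\lambda$, and *small* otherwise.

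The number of size-$\lambda$ cubes within distance $\lambda$ of the first marked cell, or of the boundary of a large cube, is
$$O\Bigl(1+\sum_{P\text{ large}}(\lambda_P/\lambda)^4\Bigr)\lesssim1+E^{12/11}\lambda^{-4}.\tag{5}$$

Now take a connected component of the union of the small cubes. Let $\Lambda$ be the sum of the sides of its small cubes. Unless the earliest marked cell in the component is the first marked cell overall, it meets the boundary of a cube that was full earlier. That cube is large, since otherwise it would place an earlier marked cell in the component. So if $\Lambda\le\lambda$, all size-$\lambda$ cubes meeting the component are counted in (5).

If $\Lambda>\lambda$, take a maximal $10\lambda$-separated subset of the component. Suppose it has at least two points. By connectedness, the small cubes of the component within distance $\lambda$ of each point have total side at least $\lambda$. These families are disjoint for different points. So the subset has at most $\Lambda/\lambda$ points, and the component meets $O(\Lambda/\lambda)$ cubes of size $\lambda$.

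Together with the trivial bound $N_\lambda\le(\rho/\lambda)^5$, this gives
$$N_\lambda\lesssim1+E^{12/11}\lambda^{-4}+\min\{E/\lambda,(\rho/\lambda)^5\}.$$
The minimum is at most $(E/\lambda)^{11/12}(\rho/\lambda)^{5/12}=E^{11/12}\rho^{5/12}\lambda^{-4/3}$. Multiply by $\lambda^{4/3}$, sum over $\lambda$, and apply Lemma 2.4. ∎

### C.2 Proof of Lemma 4.2

**Cost.** A cube $P$ is kept with probability $p(P)$. Let $\ell_1,\ell_2,\dots$ be the sides of the cubes that make up $A$, and fix a dyadic side $\ell$.

The cubes of side $\ell$ lying strictly inside one of these cubes contribute at most $H^{-1}\ell^{\alpha-5}\sum_k\ell_k^5$ to $\sum p(P)$. The other cubes of side $\ell$ contribute at most
$$\min\{H'/H,(r/\ell)^5\}\le(H'/H)^{11/15}(r/\ell)^{4/3}.$$
We have $\alpha-5=-4/3$ and $\sum_k\ell_k^5\le(H')^{15/11}$. Multiply by $(\ell/c)^{4/3}$, sum over $\ell$, and apply Lemma 2.4.

**Hitting.** Let $Z$ be the subfamily. Let $q(P)$ be the probability that a cell of $Z|_P$ is kept. Let $h(P)$ be the least value of $\sum p(P')$ over covers of $Z|_P$ by dyadic subcubes of $P$. By subadditivity of content, $h(Q)\ge1$.

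We claim that $q(P)\ge h(P)/(k+1)$ when $\ell(P)=2^kc$. For cells, equality holds. The claim is also trivial if $p(P)=0$.

Otherwise, put $y:=\sum q(P')/p(P)$, summing over the children of $P$. By induction, $y\ge h(P)/(k\,p(P))$. Given that $P$ is kept, its subtrees are independent. Since $h(P)\le p(P)$,
$$q(P)\ge p(P)(1-e^{-y})\ge\frac{p(P)\,y}{1+y}\ge\frac{h(P)}{k+h(P)/p(P)}\ge\frac{h(P)}{k+1}.$$
Taking $P=Q$ finishes the proof. ∎

### C.3 Proof of Lemma 4.3

**Cost.** Lemmas 4.1 and 4.2 give the following exponents of $r$, rounded up.

| Step | Parameters, up to constants | Exponents |
|---|---|---|
| 1 | $\rho=r^{0.4}$, $E=r^{0.9}$ | $0.534,\ 0.982,\ 0.992$ |
| 2 | $\rho=r^{0.505}$, $H'=r^{3.1}$, $H=r^{2.665}$ | $0.993,\ 0.903$ |
| 3 | $c'^2=r^{0.99}$ | $0.990$ |
| 4 | $\rho=r^{0.505}$, $E=r^{0.85}$ | $0.674,\ 0.928,\ 0.990$ |

The acceptance test costs $\lesssim r^{2/3}$.

**Success.** Let $x$ be safe and thin. Then $\|\nabla F\|\ge1/2$ on $Q$. Since $\nabla F$ is $\frac32$-Lipschitz, $F$ is nonincreasing along each step of length $1/3$ that starts in $Q$, and the step lowers $F$ by at least $1/12$.

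The penalty is smallest at $x$, so $\{F\le F(x)+3c_i^2\}\subseteq\{f\le f(x)+3c_i^2\}$. Hence the first flood does not abort.

Let $\tau$ be the least number such that the resolution-$c'$ cells of $U$ meeting $\{F\le\tau\}$ have content at least $r^{2.665}$. Put $\tau=\infty$ if there is none. If $\tau$ is finite, Lemmas 4.2 and 2.4 show that, with probability $\gtrsim1$, step 2 finds a vertex with estimated value at most $\tau+2c'^2$. On this event, or if $\tau=\infty$, either choice of $z_0$ satisfies
$$z_0\in U,\qquad F(z_0)\le\min\{F(x),\ \tau+3c'^2\}.$$

In the analysis, continue the polygon of step 3 until it meets $\partial Q$. It must do so, because $F$ is bounded below. By Lemma 4.1, the whole polygon lies in $U$.

Suppose step 3 ends before the boundary. Then $F(z_1)\le F(z_0)-7c'^2$, so $F(z_1)+3c'^2<\tau$, and the second flood does not abort. The rest of the polygon connects $z_1$ to $\partial Q$ inside $U\cap\{F\le F(z_1)\}$. Hence step 4 finds a low cell meeting $\partial Q$. Its best vertex has value at most $F(z_1)+3c'^2\le F(x)$.

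In either case, the proposal $z$ satisfies $F(z)\le F(x)$ and $\|z-x\|\ge r/4-c'\ge r/5$. Therefore
$$\sigma(x,z)\ge\tfrac12(\|z-x\|-1)-\tfrac14\|z-x\|\ge r/21.$$

Finally, $r^{0.007}\ge K^{1.4}$ for $i\ge200$. So a safe thin point is easy when $n$ is large. ∎

## D Proof of Lemma 5.1

Fix the run, and let $X$ be its set of hard iterates. All probabilities below refer to fresh executions of the routines.

**Speed.** Round the numbers $|X\cap Q_i(x)|$ down to powers of two. By the pigeonhole principle, there are $X_0\subseteq X$ with $|X_0|\gtrsim|X|$ and reals $0\le s_0\le\dots\le s_M$ such that
$$K^{s_i}\le|X\cap Q_i(x)|<2K^{s_i}\qquad(x\in X_0,\ 0\le i\le M).$$
By (1), the iterates occupy $O(n/K^i)$ scale-$i$ cubes. Hence $n/K\lesssim|X_0|\lesssim K^{s_i}n/K^i$, which gives $s_i\ge i-2$ for large $n$.

**Successors.** A *successor* of an iterate is that iterate or a later one. We will use the following fact.

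> $(*)$ If $Y\subseteq X_0$ and $|Y|\gtrsim|X|$, then for each $i$, at least half of the points $x\in Y$ have $\gtrsim K^{s_i}$ successors in $Y\cap Q_i(x)$.

Indeed, put $b:=K^{s_i}|Y|/(2|X|)$. In each cube, fewer than $b$ points of $Y$ have fewer than $b$ successors there. At most $|X|K^{-s_i}$ cubes meet $Y$, so fewer than $|Y|/2$ points are exceptional.

**Construction of the profile.** We choose the columns of $w$ in order, together with sets $X_0\supseteq X_1\supseteq\dots\supseteq X_M$ of size $\gtrsim|X|$. The routine Search$_{i,l}$ depends only on columns $1,\dots,i$. We maintain the following property.

> $(\mathrm I_i)$ For all $x\in X_i$ and $l\ge0$, with probability $\gtrsim1$, Search$_{i,l}(Q_i(x))$ returns a point $z$ with $f(z)\le f(x)+(2i+6)K^l$.

In case (a), this holds for every $x$ by Lemma 2.4. In particular, $(\mathrm I_0)$ holds.

In case (b), it holds for every hard $x$. By Lemma 4.3, the cells meeting $\{f\le f(x)+3c_i^2\}$ have content greater than $(2K^i)^{3.1}$ at resolution $c_i$. The same is then true at resolution $K^{l/2}\ge c_i$. By Lemmas 4.2 and 2.4, with probability $\gtrsim1$ the output has value at most $f(x)+6K^l$.

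It remains to choose column $i\ge1$ so that case (c) works. Assume $(\mathrm I_{i-1})$, and let $x\in X_{i-1}$ be one of the points supplied by $(*)$ at scale $i$. Draw one uniform candidate in $Q_i(x)$ and test it at all levels $2i-1,\dots,0$. Say that it *passes level $m$* if its score after that level is at most $f(x)$. Let $p_m$ be the probability of this event, and put $p_{2i}:=1$. Scores never decrease, so $p_0\le p_1\le\dots\le p_{2i}$.

The successors of $x$ in $X_{i-1}\cap Q_i(x)$ occupy $\gtrsim K^{s_i-s_{i-1}}$ of the $K^5$ subcubes. Each successor has value at most $f(x)$. By $(\mathrm I_{i-1})$ and the independence of the at most $2M$ tests, each such subcube passes level $0$ with probability $\gtrsim1$. Thus
$$p_0\gtrsim K^{s_i-s_{i-1}-5}.$$

Round $p_m$ down to a power of two $\tilde p_m$, and set $w(i,m):=\log_K(\tilde p_{m+1}/\tilde p_m)$. For large $n$,
$$\sum_mw(i,m)=-\log_K\tilde p_0\le G_i-G_{i-1}+1/M\le6.\tag{6}$$
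There are $\lesssim1$ possible columns. Choose the one that arises for the most points $x$, and let $X_i$ be the set of those points.

To check $(\mathrm I_i)$, fix $x\in X_i$ and consider the tournament for level $l$. It draws $1/\tilde p_l$ candidates. Imagine running every test on every candidate. With probability at least $1-1/e$, some candidate passes level $l$.

The expected number of candidates passing level $m+1$ is at most $2\tilde p_{m+1}/\tilde p_l$. The tournament has room for $16M\tilde p_{m+1}/\tilde p_l$ candidates at level $m$. By Markov's inequality and a union bound, this room suffices at all levels except with probability $1/4$.

Passing candidates have lower scores than the others. So with probability at least $1/3$, the winner passes level $l$. In that case
$$f(z_l)\le v_l+K^l\le f(x)+(2i+6)K^l,$$
which proves $(\mathrm I_i)$.

**Budget.** Sum (6) over the columns $u+1,\dots,i$.

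**Hardness.** Fix $200\le i\le M-4$. Put $k:=\lfloor s_{i+4}\rfloor-1$ and $g:=K^k$. Then $i<k\le7M$ and $0\le l_i\le k-1$.

By $(*)$, some $x\in X_M$ has $\gtrsim K^{s_{i+4}}\ge Kg$ successors in $X_M\cap Q_{i+4}(x)$. By (1), the last of them, $x'$, satisfies $\sigma(x,x')\ge2g$.

Run the jump move with parameters $(w,i,l_i,k)$ from $x$. It chooses $Q_i(x')$ with probability $K^{-20}$. By $(\mathrm I_i)$, it then proposes, with probability $\gtrsim1$, a point $z$ with
$$f(z)\le f(x')+(2M+6)g/K,\qquad\|z-x'\|\le5K^i\le5g/K.$$
For large $n$, such a point has $\sigma(x,z)\ge g$.

Since $x$ is not easy, $gK^{-20}\lesssim KB$. It follows that
$$K^{C(i,l_i)}+K^{2(i+7)/3}\gtrsim K^{s_i-23}.$$
For $i\ge200$ we have $2(i+7)/3<s_i-24$. Hence $C(i,l_i)\ge s_i-24$ for large $n$. ∎

## E Proof of Lemma 6.1

Suppose such a profile and sequence exist. In this proof, all $O(\cdot)$ constants are absolute and independent of $M$.

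For $200\le i\le M-4$, speed and hardness give $C(i,l_i)>0$, so $(i,l_i)$ is a site. In particular, $s_0\le s_{200}<403$.

**Step 1: the forest.** Call a site a *root* if $\phi$ attains the maximum in (2). Otherwise, its *parent* is $(i,l+1)$ if $V(i,l+1)$ attains the maximum, and $(i-1,l)$ if not. Since $\phi>0$ on the sites, parents are sites. Moving to a parent never raises the column or lowers the level. Paths with different roots are disjoint.

For $200\le i\le M-4$, let $\Gamma_i$ be the path from $(i,l_i)$ to its root $(y,T)$. Write $w(\Gamma_i)$ for its weight. Hardness, (2) and $C\le V$ give
$$w(\Gamma_i)\ge s_i-\phi(y,T)-24.\tag{7}$$

Next, let $u$ be an integer with
$$\max\{200,\ 0.71s_i\}\le u\le\min\{i,\ \tfrac56l_i\}.$$
Write $w_{>u}(\Gamma_i)$ for the weight of the path in the columns beyond $u$. Follow the path until it enters column $u$ or ends at a root.

If it enters column $u$, it does so at a level $l\ge l_i\ge6u/5$. There, (3) gives $C(u,l)\le1.9u-\frac23l_i$. If it ends first, the value of $\phi$ at its root is at most
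$$\phi(i,l_i)\le\tfrac23s_i+O(1)\le1.9u-\tfrac23s_i+O(1).$$
In both cases $C(i,l_i)\le w_{>u}(\Gamma_i)+1.9u-\frac23s_i+O(1)$. By hardness,
$$w_{>u}(\Gamma_i)\ge\tfrac53s_i-1.9u-O(1).\tag{8}$$

**Step 2: an upper bound on $s_i$.** We show by induction that $s_i\le1.17i+a$ for $i\le M-4$, where $a\ge500$ is a large absolute constant. We may assume $s_i>500$, so that $i>200$. Put $u:=\lfloor5l_i/6\rfloor$.

If $u\ge i$, then (3) and hardness give $\frac53s_i\le1.9i+O(1)$. Thus $s_i\le1.14i+O(1)$.

If $u<i$, then (8), the budget and the induction hypothesis give
$$\tfrac53s_i-1.9u\le G_i-G_u+O(1)\le5i-s_i-3.83u+a+O(1).$$
Since $u=\frac56s_i-O(1)$, this says $4.275\,s_i\le5i+a+O(1)$. As $5/4.275<1.17$, the induction closes for large $a$. Consequently,
$$G_u\ge3.83u-O(1)\qquad(0\le u\le M-4).\tag{9}$$

**Step 3: changes of root.** Fix a large absolute constant $i_*$, and let $M>i_*+4$. Let $i_1$ be the last index in $[i_*,M-4]$ whose path has the same root as $\Gamma_{i_*}$. While $i_k<M-4$, let $i_{k+1}$ be the last index whose path has the same root as $\Gamma_{i_k+1}$. Define
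$$S_k:=s_{i_k},\qquad\omega_k:=\frac1{S_k}\sum_{m\le k}w(\Gamma_{i_m}).$$

Fix $k$ with $i_k<M-4$, and write $S:=S_k\ge i_*-2$. Let $(y,T)$ be the common root of $\Gamma_{i_k+1}$ and $\Gamma_{i_{k+1}}$. Put
$$Y:=y/S,\qquad j:=\phi(y,T)/S,\qquad\theta:=S_{k+1}/S\ge1.$$
We write $\preceq$ for an inequality that holds up to an additive $O(1/S)$.

By speed and monotonicity, $y\le i_k+1\le S+3$ and $G_{i_k+1}\le4S+15$. Also $T\ge l_{i_{k+1}}\ge S_{k+1}-3$ and $T=2y-\frac32\phi(y,T)$. Hence
$$Y\preceq1,\qquad0\le j\preceq\tfrac23,\qquad\theta\preceq2Y-\tfrac32j.\tag{10}$$

By (7), the path $\Gamma_{i_k+1}$ has weight at least $(1-j)S-24$. It lies in columns $y,\dots,i_k+1$. We now apply the budget three times.

First, the paths $\Gamma_{i_1},\dots,\Gamma_{i_k},\Gamma_{i_k+1}$ have distinct roots by construction, so they are disjoint. Their total weight is at most $4S+O(1)$, which gives
$$\omega_k\preceq3+j.\tag{11}$$

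Second, apply the budget to $\Gamma_{i_k+1}$ alone, and use (9) at $u=y-1$. This gives
$$3.83\,Y\preceq3+j.\tag{12}$$

Third, suppose $Y>0.72$, and put $u:=\min\{y-1,\lfloor5l_{i_k}/6\rfloor\}$. For large $i_*$, inequality (8) applies to $\Gamma_{i_k}$ with this $u$. The part of $\Gamma_{i_k}$ beyond column $u$ and the whole of $\Gamma_{i_k+1}$ are disjoint, and both lie in columns $u+1,\dots,i_k+1$. Thus
$$\tfrac53S-1.9u+(1-j)S\le4S-3.83u+O(1),$$
that is,
$$1.93\min\{Y,\tfrac56\}\preceq\tfrac43+j.\tag{13}$$

**Step 4: the key inequality.** We claim that
$$(2+j)\theta\preceq2.96.\tag{14}$$

- If $Y\le0.72$, then (10) gives $(2+j)\theta\preceq(2+j)(1.44-1.5j)\le2.88$.
- If $0.72<Y\le5/6$, then (10) and (13) give $\theta\preceq1.39-0.46j$. Moreover, $(2+j)(1.39-0.46j)=2.78+0.47j-0.46j^2<2.91$.
- If $Y>5/6$, then (13) gives $0.275\preceq j$, while (10) and (12) give $\theta\preceq1.567-0.977j$. The function $(2+j)(1.567-0.977j)$ decreases for $j\ge0$ and is less than $2.954$ at $j=0.275$.

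**Step 5: the contradiction.** Applying (7) to $\Gamma_{i_{k+1}}$ gives $\omega_k+\theta-j\preceq\theta\omega_{k+1}$. Using $\theta\ge1$, (11) and (14), we obtain
$$\theta(\omega_{k+1}-\omega_k)\succeq\theta-j-(\theta-1)(3+j)=3-(2+j)\theta\succeq0.04.$$

Choose $i_*$ large enough to absorb the $O(1/S)$ errors. Then, whenever $i_k<M-4$,
$$\omega_k\le4,\qquad S_{k+1}\le\tfrac32S_k,\qquad\omega_{k+1}\ge\omega_k+0.02.$$
Since $\omega_1\ge0$, we have $i_k=M-4$ for some $k\le202$.

The root of $\Gamma_{i_*}$ has level below $2i_*$, and it is also the root of $\Gamma_{i_1}$. So $S_1\le3i_*$, and
$$M-6\le s_{M-4}\le3i_*(3/2)^{201}.$$
This fails when $M$ is a large enough absolute constant. ∎
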